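# The finite-sample Type-I error of saddlepoint tests: an iterated-logarithm law and a sharp correction

Claude

*Autonomous unpublished manuscript*

## Abstract

The sign-flipping test and the model-X conditional randomization test are valid for every sample size and every choice of weights. We ask how much of this guarantee survives when resampling is replaced by the Lugannani–Rice saddlepoint approximation, as in the spaCRT. For sign flipping, the worst-case Type-I error at nominal level $\alpha$ is $(1+o(1))\,\alpha\log\log(1/\alpha)$ as $\alpha\to0$. The same law holds for the spaCRT with known Bernoulli propensities in $[\delta,1-\delta]$, provided $\delta$ exceeds an explicit constant $\delta_c\approx0.0168$. Below $\delta_c$, the worst-case error does not tend to zero with $\alpha$. A lower cutoff on the signed root restores a law of order $\alpha\{\log(1/\delta)+\log\log(1/\alpha)\}$. The upper bounds rest on a sharp inequality for arbitrary independent summands. In the bounded case, it says that the Bahadur–Rao lattice formula is an upper bound once the span is replaced by the range and the Gaussian factor by a Bessel function. This inequality also gives a resampling-free p-value that is never smaller than the exact one.

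**Keywords:** conditional randomization test, extremal majorant, finite-sample validity, saddlepoint approximation, sign-flipping test.

## 1 Introduction

### 1.1 Is a saddlepoint p-value a p-value?

A randomization test owes its validity to the randomization alone. The weights in its statistic may be sparse, heavy-tailed or produced by a poor regression, and the level may be as small as a multiplicity correction demands.

Daniels (1955) proposed replacing the resampling in the sign-flipping test by a saddlepoint approximation (SPA). Niu, Ray Choudhury, and Katsevich (2025) justified this asymptotically. They also introduced the spaCRT, an SPA for the distilled conditional randomization test (dCRT; Liu et al., 2022). These approximations are tests in their own right, so they can be held to the standard of the tests they replace. What is their largest Type-I error over all sample sizes and all weights?

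### 1.2 Existing approaches

Available guarantees require many summands of comparable influence. Niu, Ray Choudhury, and Katsevich (2025) obtain vanishing relative error under a nondegenerate variance and a vanishing cutoff. The revised version of that work (Niu, Huang, et al., n.d.) builds on Sakhanenko (1991) to give a finite-sample bound. That bound has unspecified constants and applies when the cutoff and a Lyapunov-type ratio are small enough.

Tilting followed by normal approximation also gives tail bounds with additive remainders (Talagrand, 1995; Fan, Grama, and Liu, 2012; Anade et al., 2020). These remainders dominate when a few summands carry the tilted variance, which is where the worst case lies.

Two defects of the SPA are also known. The Lugannani–Rice formula can be negative (Booth and Wood, 1995). On a lattice it needs a continuity correction (Daniels, 1987), and omitting the correction can inflate Type-I error in genetic studies (Johnsen et al., 2021). To our knowledge, the largest possible inflation has not been determined, nor bounded uniformly over the weights.

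### 1.3 Our contributions

1. We prove a finite-sample saddlepoint upper bound for independent summands, with no remainder and no regularity condition (Theorem 1). For bounded summands, it leads to the exact asymptotic range of the SPA's relative error in the tail, including at fixed cutoffs (Theorem 2).
2. We determine the worst-case Type-I error of the saddlepoint sign-flipping test and of the Bernoulli spaCRT as $\alpha\to0$. We also locate the sparsity at which this error ceases to vanish (Theorems 3 and 4).

**Paper outline.** Section 2 states the general bounds, and Section 3 turns them into a valid version of the spaCRT. Section 4 treats the uncorrected test, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 A finite-sample saddlepoint bound

We condition on the data throughout, so probabilities in this section refer to the resampling law. Let $W_1,\dots,W_n$ be independent, and put
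$$S\equiv\sum_{i=1}^nW_i,\qquad K(s)\equiv\log\mathbb E[e^{sS}],\qquad p\equiv\mathbb P[S\ge w].$$
Let $\mathbb P_s$ be the tilted law, with density $e^{sS-K(s)}$. When $K'(\hat s)=w$ has a solution $\hat s\in(0,\infty)$ with $K''(\hat s)>0$, the formula of Lugannani and Rice (1980) is
$$p_{\rm LR}\equiv1-\Phi(r)+\phi(r)\Big\{\frac1\lambda-\frac1r\Big\},\qquad \lambda\equiv\hat s\sqrt{K''(\hat s)},\qquad r\equiv\sqrt{2\{\hat sw-K(\hat s)\}}.$$

We use two further functions:
$$B(x)\equiv\frac{x}{1-e^{-x}},\qquad J(v)\equiv e^{-v}I_0(v)=\int_0^1e^{-v(1-\cos2\pi\tau)}\,d\tau .$$
Here $B(0)=1$ and $I_0$ is the modified Bessel function. The value $J(v)$ is the probability that two independent Poisson$(v/2)$ variables coincide, and $J(v)=(2\pi v)^{-1/2}\{1+O(1/v)\}$ as $v\to\infty$. We write
$$\eta\equiv\max_{v>0}\sqrt v\,J(v)=0.4688\ldots$$
The maximum is attained at $v_*\approx0.79$ (Baillon, Cominetti, and Vaisman, 2016).

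### 2.1 The bound and its accuracy

**Theorem 1 (Upper bound).** *Let $s,h>0$ with $K(s)<\infty$. Under $\mathbb P_s$, let $W_i'$ be an independent copy of $W_i$, and define*
$$v\equiv\frac1{2h^2}\sum_{i=1}^n\mathbb E_s\big[(W_i-W_i')^2\,\mathbb 1(|W_i-W_i'|\le h)\big].$$
*Then, for every $w\in\mathbb R$,*
$$\mathbb P[S\ge w]\le e^{K(s)-sw}\,\frac{J(v)}{1-e^{-sh}}.\tag{1}$$

If each $W_i$ takes values in an interval of length $h$, then $v=K''(s)/h^2$. In that case there is a companion lower bound.

**Theorem 2 (Accuracy).** *Suppose each $W_i$ takes values in an interval of length $h$, and that $\hat s\in(0,\infty)$ exists. Let $b\equiv\hat sh$, and let $\bar p$ be the right side of (1) at $s=\hat s$. For a universal constant $C$,*
$$e^{-b}-C\,\frac{1+b}{\lambda}\le\frac p{\bar p}\le1.\tag{2}$$
*Along any sequence of such problems with $\lambda\to\infty$ and $b\to b_0\in[0,\infty)$,*
$$\frac{b_0}{e^{b_0}-1}\le\liminf\frac p{p_{\rm LR}}\le\limsup\frac p{p_{\rm LR}}\le\frac{b_0}{1-e^{-b_0}},\tag{3}$$
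*where both ends equal 1 if $b_0=0$. For every $b_0>0$, both ends are attained.*

**Remark 1 (Sharpness).** Neither factor in (1) can be reduced while keeping the other. For $(1-e^{-sh})^{-1}$, this follows from the attainment in (3).

For $J$, fix $v$ and $s$, and take $h=1$. Choose $k$ Bernoulli summands with tilted mean $q$ and $k$ with tilted mean $1-q$, where $q<1/2$ and $2kq(1-q)=v$. At $w=k$,
$$e^{sw-K(s)}p\ge\mathbb P_s[S=k]\to J(v)\quad\text{as }k\to\infty,$$
and $s$ may be arbitrarily large.

**Remark 2 (Fixed cutoffs).** Niu, Ray Choudhury, and Katsevich (2025) ask about cutoffs that do not vanish. For bounded arrays, (3) is the best answer available in terms of $b_0$. It needs no lattice, non-lattice or identical-distribution assumption.

### 2.2 Connection to existing results

For i.i.d. summands on a lattice of span $h$, Bahadur and Rao (1960) show that at lattice cutoffs
$$p\sim\frac{e^{-r^2/2}}{(1-e^{-\hat sh})\sqrt{2\pi K''(\hat s)/h^2}}.$$
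Theorem 1 turns this expression into an inequality for all bounded summands.

The Berry–Esseen argument, as in Fan, Grama, and Liu (2012), gives
$$p\le e^{-r^2/2}\big\{e^{\lambda^2/2}(1-\Phi(\lambda))+1.12\,b/\lambda\big\}\tag{4}$$
when the tilted Lyapunov ratio is bounded by $b/\lambda$. For large $\lambda$ and fixed $b$, (4) multiplies $\phi(r)/\lambda$ by about $1+2.8b$. Our bound multiplies it by the optimal factor $B(b)=1+b/2+O(b^2)$.

For a point probability of an unweighted Bernoulli sum, the bound $J(v)$ and the example in Remark 1 are due to Baillon, Cominetti, and Vaisman (2016). Mattner and Roos (2007) treat Kanter's related concentration bound.

Our proof uses the extremal majorant of Graham and Vaaler (1981), in the spirit of Prawitz (1972). The added step is inequality (8) below for its Fourier transform. That inequality allows unequal weights and the whole tail to be handled without loss.

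## 3 A finite-sample valid spaCRT

### 3.1 Background: the dCRT and sign flipping

Let $X_i\sim\mathrm{Ber}(\mu_i)$ be independent, with $0<\mu_i<1$, and let $a_1,\dots,a_n$ be fixed real weights. Let $\widetilde X$ be an independent copy of $X$. We apply Section 2 with
$$W_i=a_i\widetilde X_i,\qquad w=\sum_{i=1}^na_iX_i.\tag{5}$$
The resulting $p$ is a valid p-value: $\mathbb P[p\le t]\le t$ for all $t\ge0$.

Consider the dCRT of $X\perp\!\!\!\perp Y\mid Z$ with known propensities $\mu_i=\mathbb E[X_i\mid Z_i]$. Given $(Y,Z)$, its null model is (5) with $a_i=Y_i-\widehat\mu_y(Z_i)$. Centering does not change $p$, $r$ or $\lambda$. Hence $p$ is the dCRT p-value with infinitely many resamples, and $p_{\rm LR}$ is the spaCRT p-value.

Sign flipping of independent symmetric errors $\varepsilon_i$ is the case $\mu_i=1/2$, $a_i=2|\varepsilon_i|$.

### 3.2 The corrected procedure

**Algorithm 1: Corrected spaCRT**

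*Input:* $X$, $a$ and $\mu$.

1. If $w\le\sum_ia_i\mu_i$, return 1. If $w$ is the largest possible value of $S$, return $\prod_{a_i>0}\mu_i\prod_{a_i<0}(1-\mu_i)$.
2. Otherwise compute $\hat s$, $r$ and $q_i=\operatorname{expit}(\operatorname{logit}\mu_i+\hat sa_i)$.
3. For each nonzero $h\in\{|a_1|,\dots,|a_n|\}$, compute $v_h=h^{-2}\sum_{|a_i|\le h}a_i^2q_i(1-q_i)$.

*Output:* $p_{\rm corr}\equiv e^{-r^2/2}\min\big\{1,\ \min_hJ(v_h)/(1-e^{-\hat sh})\big\}$.

Beyond the spaCRT, this costs one sort and $O(n)$ function evaluations. Since (1) holds for every $s$ and $h$, both may be selected from the data. Theorems 1 and 2 therefore give the following.

**Corollary 1 (Validity).** *For every input, $p_{\rm corr}\ge p$. Under (5), $\mathbb P[p_{\rm corr}\le\alpha]\le\alpha$ for all $n,a,\mu$ and $\alpha$. Moreover, $p_{\rm corr}/p\to1$ whenever $\lambda\to\infty$ and $\hat s\max_i|a_i|\to0$.*

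The first assertion also holds with fitted propensities, so every Type-I error bound for the in-sample dCRT transfers to Algorithm 1. For bounded $\lambda$, the correction can remain conservative in the limit. One may then take the minimum with (4), which preserves validity.

**Example 1 (Equal magnitudes).** For sign flipping with equal $|\varepsilon_i|$, every quantity has a closed form.

| $n$ | Positive signs | $p_{\rm LR}$ | Exact $p$ | $p_{\rm corr}$ | Chernoff bound |
|---|---|---|---|---|---|
| 28 | 27 | $3.37\times10^{-8}$ | $1.08\times10^{-7}$ | $1.37\times10^{-7}$ | $2.78\times10^{-7}$ |
| 100 | 75 | $1.69\times10^{-7}$ | $2.82\times10^{-7}$ | $2.90\times10^{-7}$ | $2.08\times10^{-6}$ |

## 4 Worst-case Type-I error of the uncorrected spaCRT

We count a rejection only when the approximation shows no visible sign of failure:
$$\mathcal R_\alpha\equiv\{\hat s\in(0,\infty)\text{ exists and }0<p_{\rm LR}\le\alpha\}.$$
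Our lower bounds thus hold whatever fallback is used for negative values or missing roots. For $\delta\in(0,1/2]$, define
$$A(\alpha,\delta)\equiv\sup\big\{\mathbb P[\mathcal R_\alpha]:\ n\ge1,\ a\in\mathbb R^n,\ \mu\in[\delta,1-\delta]^n\big\}.$$

### 4.1 An iterated-logarithm law and a critical sparsity

**Theorem 3 (Worst-case Type-I error).** *Let*
$$\delta_c\equiv\frac12\Big(1-\sqrt{\frac{9\pi}{9\pi+2}}\Big)=0.01679\ldots$$

*(a) If $\delta_c<\delta\le1/2$, and in particular for sign flipping, then*
$$\lim_{\alpha\to0}\frac{A(\alpha,\delta)}{\alpha\log\log(1/\alpha)}=1.$$

*(b) If $0<\delta<\delta_c$, then $\inf_{\alpha>0}A(\alpha,\delta)>0$. This infimum tends to 1 as $\delta\to0$.*

**Remark 3 (Origin of the iterated logarithm).** Suppose all but a few of $n$ fair coins show heads. Then $n$ is of order $\log(1/p)$, and the lattice factor $B(\hat s)$ is about $\log n$. Part (a) says that no arrangement of unequal weights is asymptotically worse, even though $\hat s\max_i|a_i|$ is unbounded.

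**Remark 4 (The critical sparsity).** At $\delta_c$, a Bernoulli variable has skewness $3\sqrt{2\pi}$. Lemma 4 shows that this is the exact skewness threshold for positivity of $p_{\rm LR}$ above the mean, for any distribution. The default CRISPR simulation of Niu, Ray Choudhury, and Katsevich (2025) has mean propensity about $0.01$, which is below $\delta_c$.

### 4.2 Sparse predictors

The failure in Theorem 3(b) occurs at small values of $r$. We can exclude it by rejecting only when
$$r^4\ge8+2\log(1/\delta).\tag{6}$$
For $\delta=10^{-6}$, it suffices that $r\ge2.45$. Let $A^+(\alpha,\delta)$ be defined like $A(\alpha,\delta)$, with (6) added to the rejection event.

**Theorem 4 (Joint dependence on level and sparsity).**

*(a) For all $\alpha\in(0,1)$ and $\delta\in(0,1/2]$,*
$$A^+(\alpha,\delta)\le4\alpha\Big\{2+\log\frac{1+2\log(1/\alpha)}\delta\Big\}.$$

*(b) Let $\alpha\to0$, and let $\delta=\delta(\alpha)$ satisfy $\log(1/\delta)=o(\log(1/\alpha))$. With $L\equiv\log(1/\delta)+\log\log(1/\alpha)$,*
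$$1\le\liminf\frac{A^+(\alpha,\delta)}{\alpha L}\le\limsup\frac{A^+(\alpha,\delta)}{\alpha L}\le\sqrt{2\pi}\,\eta=1.175\ldots$$
*The limit equals $1$ if $\log(1/\delta)/\log\log(1/\alpha)\to0$. It equals $\sqrt{2\pi}\,\eta$ if this ratio tends to infinity.*

## 5 Discussion

For sign flipping, the worst-case price of the SPA is an unbounded but very slowly growing factor. With sparse predictors, the SPA needs a cutoff such as (6), and the factor then gains a term of order $\log(1/\delta)$. Algorithm 1 removes the inflation altogether.

Theorems 3 and 4 concern known propensities and least favorable weights. They do not say that inflation is typical of real data. The constant in Theorem 4(b) is determined only within 18% when the two terms of $L$ are comparable, and we have not treated the single value $\delta=\delta_c$. Algorithm 1 can be conservative when $\hat s\max_i|a_i|$ is large, and we have not studied its power empirically.

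# Appendix

## A A majorant of the truncated exponential

Fix $b>0$. Put $f(x)\equiv e^{-bx}\mathbb 1(x\ge0)$ and $u_0\equiv(1-e^{-b})^{-1}$. The Graham–Vaaler majorant of $f$ is
$$F(x)\equiv\Big(\frac{\sin\pi x}\pi\Big)^2\Big\{\Sigma_b(x)+\frac{B(b)}x\Big\},\qquad \Sigma_b(x)\equiv\sum_{k\ge0}e^{-bk}\Big\{\frac1{(x-k)^2}-\frac b{x-k}\Big\},$$
extended to the integers by continuity. Property (7) below is classical, and we include its short proof for completeness.

**Lemma 1.** *For all real $x$,*
$$0\le F(x)-f(x)\le\Big(\frac{\sin\pi x}{\pi x}\Big)^2.\tag{7}$$
*Moreover, $F(x)=\int_{-1}^1\widehat F(\tau)e^{2\pi i\tau x}d\tau$, where*
$$|\widehat F(\tau)|+|\widehat F(\tau-1)|\le u_0\qquad(0\le\tau\le1),\tag{8}$$
$$\big|\widehat F(\tau)-u_0\mathbb 1(|\tau|\le\tfrac12)\big|\le Cu_0^2\|\tau\|\qquad(|\tau|\le1).\tag{9}$$
*Here $\|\tau\|$ is the distance to the nearest integer, and $C$ is universal.*

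**Proof of (7).** The identity $1/B(x)=\int_0^1e^{-xt}dt$ shows that $B$ increases. Since $B(x)-B(-x)=x$, it follows that $0\le B'\le1$.

For $x<0$, sum the identities
$$\frac1{(k-x)^2}+\frac b{k-x}=\int_0^\infty(t+b)e^{-(k-x)t}dt$$
against $e^{-bk}$. This gives
$$\Sigma_b(x)+\frac{B(b)}x=\int_0^\infty e^{-|x|t}\{B(b+t)-B(b)\}\,dt.$$

For non-integer $x>0$, set $H(b)\equiv e^{bx}\Sigma_b(x)+\int_{-\infty}^be^{xt}B(t)dt$. Termwise differentiation gives $H'(b)=-e^{bx}B(b)+e^{bx}B(b)=0$. Letting $b\downarrow0$ identifies the constant as
$$\sum_{k\ge0}(x-k)^{-2}+\sum_{k\ge1}(x+k)^{-2}=\pi^2/\sin^2\pi x.$$
Consequently,
$$\Sigma_b(x)+\frac{B(b)}x=\frac{\pi^2e^{-bx}}{\sin^2\pi x}+\int_0^\infty e^{-xt}\{B(b)-B(b-t)\}\,dt.$$

In both cases the integral lies in $[0,x^{-2}]$. This proves (7) off the integers, and right-continuity extends it to all $x$.

**Proof of (8).** We use
$$\frac{\sin^2\pi y}{\pi^2y^2}=\int_{-1}^1(1-|\tau|)e^{2\pi i\tau y}d\tau,\qquad\frac{\sin^2\pi y}{\pi^2y}=\frac1{2\pi i}\int_{-1}^1\operatorname{sgn}(\tau)e^{2\pi i\tau y}d\tau.$$
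Taking $y=x-k$ and summing gives the representation of $F$, with
$$\widehat F(\tau)=(1-|\tau|)u(\tau)+\frac{b\operatorname{sgn}\tau}{2\pi i}\{u_0-u(\tau)\},\qquad u(\tau)\equiv\frac1{1-e^{-b-2\pi i\tau}}.$$

Let $\gamma\equiv b/(e^b-1)\in(0,1)$. Since $b(u_0-u)=\gamma u\,(1-e^{-2\pi i\tau})$, for $0\le\tau\le1$ we have
$$\widehat F(\tau)=u(\tau)(1-z),\qquad\widehat F(\tau-1)=u(\tau)z,\qquad z\equiv\tau-\gamma\,\frac{1-e^{-2\pi i\tau}}{2\pi i}.$$
The real and imaginary parts of $z$ are
$$z_1=\tau-\frac{\gamma\sin2\pi\tau}{2\pi},\qquad z_2=\frac{\gamma\sin^2\pi\tau}\pi.$$
Also $|u_0/u(\tau)|^2=1+c^2$, where $c^2\equiv4e^{-b}u_0^2\sin^2\pi\tau$.

The cases $\tau\in\{0,1\}$ are immediate. For other $\tau$, claim (8) reads $|z|+|1-z|\le\sqrt{1+c^2}$. This says that $z$ lies in an ellipse with foci 0 and 1:
$$\frac{(2z_1-1)^2}{1+c^2}+\frac{4z_2^2}{c^2}\le1.$$
It therefore suffices to show that $4z_2^2/c^2\le4z_1(1-z_1)$.

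Both sides are invariant under $\tau\mapsto1-\tau$, so assume $\tau\le1/2$. Then $(1-\gamma)\tau\le z_1\le1/2$. Moreover,
$$1-\gamma=\frac{e^b-1-b}{e^b-1}\ge\frac{b^2e^{-b}}2.$$
Hence
$$4z_1(1-z_1)\ge2(1-\gamma)\tau\ge b^2e^{-b}\tau\ge b^2e^{-b}\,\frac{\sin^2\pi\tau}{\pi^2}=\frac{4z_2^2}{c^2}.$$

**Proof of (9).** On $[0,1]$ we have $|u|\le u_0$, $|u'|\le2\pi u_0^2$, $|1-z|\le2$ and $|z'|\le2$. Thus $\widehat F$ is $Cu_0^2$-Lipschitz there. The claim follows from $\widehat F(0)=u_0$, $\widehat F(1)=0$ and $\widehat F(-\tau)=\overline{\widehat F(\tau)}$. ∎

## B Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 1

Put $b=sh$, $T=(S-w)/h$ and $\chi(\tau)=\mathbb E_s[e^{2\pi i\tau T}]$. The summands remain independent under $\mathbb P_s$, and
$$p=e^{K(s)-sw}\,\mathbb E_s[f(T)].$$

Let $\Delta_i=(W_i-W_i')/h$. If $|\Delta_i|\le1$ and $|\tau|\le1$, concavity of the sine on $[0,\pi]$ gives
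$$1-\cos2\pi\tau\Delta_i\ge\Delta_i^2(1-\cos2\pi\tau).$$
For $|\Delta_i|>1$, the left side is still nonnegative. Therefore
$$|\chi(\tau)|=\prod_i\big(1-\mathbb E_s[1-\cos2\pi\tau\Delta_i]\big)^{1/2}\le e^{-v(1-\cos2\pi\tau)}\qquad(|\tau|\le1).\tag{10}$$
The last expression has period one. By (7) and (8),
$$\mathbb E_s[f(T)]\le\int_{-1}^1\widehat F\chi\,d\tau\le\int_0^1\big\{|\widehat F(\tau)|+|\widehat F(\tau-1)|\big\}e^{-v(1-\cos2\pi\tau)}d\tau\le u_0J(v).\qquad∎$$

### B.2 A representation of the Lugannani–Rice formula

Define
$$m(r)\equiv1-\frac{r\{1-\Phi(r)\}}{\phi(r)}=\int_0^\infty te^{-rt-t^2/2}dt.$$
Then $0<m(r)\le r^{-2}$. It follows that
$$p_{\rm LR}=\phi(r)\Big\{\frac1\lambda-\frac{m(r)}r\Big\},\qquad\frac{\phi(r)}\lambda\Big(1-\frac\lambda{r^3}\Big)\le p_{\rm LR}\le\frac{\phi(r)}\lambda.\tag{11}$$

### B.3 Proof of Theorem 2

**Proof of (2).** The upper bound is Theorem 1. Here $v=\lambda^2/b^2$, so the lower bound is trivial for $v<1$ if $C\ge1$. Assume $v\ge1$.

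Under $\mathbb P_{\hat s}$, the variable $T$ has mean zero and variance $v$. Its centered summands are bounded by one, so its Lyapunov ratio $\rho$ is at most $v^{-1/2}$.

We use Petrov (1995, Lemma 5.1). It states that the characteristic function of a standardized independent sum differs from $e^{-t^2/2}$ by at most $16\rho|t|^3e^{-t^2/3}$ when $|t|\le1/(4\rho)$. Apply this for $|\tau|\le1/(8\pi)$. Elsewhere use (10), which gives $|\chi(\tau)|\le e^{-8v\|\tau\|^2}$. We obtain
$$\int_{-1/2}^{1/2}\chi\,d\tau=(2\pi v)^{-1/2}+O(1/v)=J(v)+O(1/v),$$
with universal constants.

By (9) and the same bound on $|\chi|$, it follows that $\mathbb E_{\hat s}[F(T)]\ge u_0J(v)-Cu_0^2/v$. Furthermore, (7) and (10) give
$$\mathbb E_{\hat s}[F(T)-f(T)]\le\int_{-1}^1(1-|\tau|)|\chi|\,d\tau\le J(v).$$
Dividing by $u_0J(v)$ yields $p/\bar p\ge e^{-b}-Cu_0/\sqrt v$. Finally, $u_0/\sqrt v=B(b)/\lambda\le(1+b)/\lambda$.

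**Proof of (3).** Boundedness gives $|K'''|\le hK''$, so
$$r^2=2\int_0^{\hat s}tK''(t)\,dt\ge e^{-b}\lambda^2.$$
Thus $p_{\rm LR}\sim\phi(r)/\lambda$ by (11). Since $v\to\infty$, we also have $\bar p\sim B(b_0)\phi(r)/\lambda$. Now apply (2).

**Attainment.** Take $S\sim\mathrm{Bin}(2k,\operatorname{expit}(-b_0))$, $h=1$ and $w=k$. Then $\hat s=b_0$, and the tilted law is $\mathrm{Bin}(2k,1/2)$. By Stirling's formula and dominated convergence,
$$p=e^{-r^2/2}\sum_{j\ge0}e^{-b_0j}\,\mathbb P_{\hat s}[S=k+j]\sim B(b_0)\,\phi(r)/\lambda.$$
Replacing $w$ by $k+1/k$ deletes the term $j=0$, which multiplies $p$ by $e^{-b_0}+o(1)$. It multiplies $\phi(r)/\lambda$ by $1+o(1)$. ∎

## C Proof of Theorem 4

### C.1 Preliminary estimates

Discard zero weights, and replace $X_i$ by $1-X_i$ when $a_i<0$. We may then assume $a_i>0$ for all $i$. Fix an outcome with $\hat s\in(0,\infty)$, and write
$$D\equiv\log(1/\delta),\quad b_i\equiv\hat sa_i,\quad\theta_i\equiv\operatorname{logit}\mu_i\ge-D,\quad q_i\equiv\operatorname{expit}(\theta_i+b_i).$$
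With $V_i(t)\equiv\operatorname{expit}'(\theta_i+t)$, we have $\lambda^2=\sum_i\lambda_i^2$ and $r^2=\sum_ir_i^2$, where
$$\lambda_i^2\equiv b_i^2V_i(b_i),\qquad r_i^2\equiv2\int_0^{b_i}tV_i(t)\,dt.$$
Let $\lambda_{\le\beta}^2$ and $\lambda_{>\beta}^2$ be the sums of $\lambda_i^2$ over $b_i\le\beta$ and $b_i>\beta$, respectively.

In this appendix,
$$T\equiv\sum_ib_i(\widetilde X_i-q_i),\qquad G\equiv e^{r^2/2}p=\mathbb E_{\hat s}[e^{-T}\mathbb 1(T\ge0)]\le1.$$
Theorem 1 with $h=\beta/\hat s$ gives, for every $\beta>0$,
$$G\le\frac{J(\lambda_{\le\beta}^2/\beta^2)}{1-e^{-\beta}},\qquad\lambda_{\le\beta}G\le\eta B(\beta),\qquad(\lambda G)^2\le\eta^2B(\beta)^2+\lambda_{>\beta}^2.\tag{12}$$

The next lemma shows that very large weights contribute little to the tilted variance.

**Lemma 2.** *We have $\lambda^2\le(2+D/2)r^2$. For $\beta\ge D+2$, we also have $\lambda_{>\beta}^2\le2\beta^2e^{D-\beta}r^2$.*

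*Proof.* Suppose first that $b_i\le D+2$. Since $|V_i'|\le V_i$,
$$r_i^2\ge2V_i(b_i)\int_0^{b_i}te^{t-b_i}dt=2V_i(b_i)(b_i-1+e^{-b_i})\ge\frac{2\lambda_i^2}{b_i+2}.$$
The last step uses $(2+x)e^{-x}\ge2-x$ for $x\ge0$.

Suppose next that $b_i>D+2$. The function $V_i$ decreases on $[D,\infty)$, so $r_i^2\ge V_i(b_i)(b_i^2-D^2)$. Hence
$$\frac{\lambda_i^2}{r_i^2}\le\frac{(D+2)^2}{4D+4}\le2+\frac D2.$$
Summing over both cases proves the first claim.

For $t\ge D$, we have $e^{-\theta_i-t}/4\le V_i(t)\le e^{-\theta_i-t}$. If $b_i>\beta\ge D+2$, integration over $[D,D+2]$ gives
$$r_i^2\ge\tfrac12e^{-\theta_i-D}\{D+1-(D+3)e^{-2}\}\ge\tfrac12e^{-\theta_i-D},$$
because $D\ge\log2$. Thus $\lambda_i^2\le2b_i^2e^{D-b_i}r_i^2\le2\beta^2e^{D-\beta}r_i^2$. ∎

Under (6), Lemma 2 gives $\lambda\le r^3/2$. By (11),
$$p_{\rm LR}\ge\frac{\phi(r)}{2\lambda}\ge\frac{\phi(r)}{r^3}>0.\tag{13}$$

### C.2 The upper bounds

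Since $p$ is valid, a uniform bound $p\le t$ on the rejection event implies $A^+\le t$. Outcomes with $r^2>2\log(1/\alpha)$ have $p\le e^{-r^2/2}<\alpha$. It therefore suffices to consider rejected outcomes with $r^2\le2\log(1/\alpha)$, which we call *relevant*.

**Part (a).** Take $\beta=2+\log\{(1+r^2)/\delta\}$. Then $\lambda_{>\beta}^2\le2e^{-2}\beta^2$ and $B(\beta)\le1.08\beta$. By (12),
$$2\pi(\lambda G)^2\le2\pi(0.47^2\cdot1.08^2+2e^{-2})\beta^2\le4\beta^2.$$
Since $p=\sqrt{2\pi}\,\lambda G\cdot\phi(r)/\lambda$, inequality (13) gives $p\le4\beta p_{\rm LR}$. On relevant outcomes, this is at most the claimed bound.

**Part (b).** By (13), $r^2\sim2\log(1/\alpha)$ uniformly over relevant outcomes. Lemma 2 then gives $\lambda/r^3\to0$. By (11),
$$p\le(1+o(1))\sqrt{2\pi}\,\lambda G\,\alpha.\tag{14}$$
For each fixed $\varepsilon>0$, Lemma 2 also gives
$$\lambda_{>(1+\varepsilon)L}^2\le4(1+\varepsilon)^2L^2e^{-\varepsilon L}\to0.\tag{15}$$
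Now (12) yields $\limsup\lambda G/L\le(1+\varepsilon)\eta$. Letting $\varepsilon\to0$ proves the upper bound $\sqrt{2\pi}\,\eta$.

The upper bound 1 follows from (14) and the next lemma. When $D=o(L)$, all large jumps under the tilted law point in the same direction, and this improves the constant.

**Lemma 3.** *If $D=o(L)$, then $\limsup\lambda G/L\le(2\pi)^{-1/2}$ along every sequence of relevant outcomes.*

*Proof.* Pass to a subsequence on which $\lambda/L\to\ell\in[0,\infty]$ and $G\to g\in[0,1]$.

If $\ell=\infty$, use the first inequality in (12) with $\beta=(1+\varepsilon)L$. By (15) and the asymptotics of $J$, we get $\lambda G/L\le(1+\varepsilon+o(1))/\sqrt{2\pi}$, as required. If $\ell<\infty$ and $\ell g=0$, there is nothing to prove. Assume from now on that $0<\ell<\infty$ and $g>0$. All probabilities below are under $\mathbb P_{\hat s}$.

*Separating the weights of order $L$.* Fix a small $\varepsilon>0$, and let $\mathcal M\equiv\{i:\varepsilon L<b_i\le(1+\varepsilon)L\}$. Write
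$$T=T'+\bar U-U,\qquad U\equiv\sum_{i\in\mathcal M}b_i(1-\widetilde X_i),\qquad\bar U\equiv\mathbb E_{\hat s}[U].$$
The remainder $T'$ is centered and independent of $U$.

The second inequality in (12) gives $\lambda_{\le\varepsilon L}\le\varepsilon L/g$ eventually. Together with (15), this shows that eventually
$$\operatorname{Var}[T']\le2\varepsilon^2L^2/g^2,\qquad\mathbb P_{\hat s}[|T'|>\sqrt\varepsilon L]\le2\varepsilon/g^2.$$
Since $b_i\le(1+\varepsilon)L$ on $\mathcal M$, we also have
$$\bar U\ge\frac{\lambda^2-\operatorname{Var}[T']}{(1+\varepsilon)L}.\tag{16}$$

*Poisson approximation.* On $\mathcal M$, we have $1-q_i\le e^{D-\varepsilon L}\to0$. Moreover, $\sum_{\mathcal M}(1-q_i)\le2\lambda^2/(\varepsilon L)^2$ eventually, so this sum is bounded.

Replace each $1-\widetilde X_i$, $i\in\mathcal M$, by an independent Poisson variable with the same mean. The total variation cost is at most $\sum_{\mathcal M}(1-q_i)^2=o(1)$. After this replacement, $U$ has the law of $U_N$. Here $(U_k)$ is a random walk from zero with steps in $(\varepsilon L,(1+\varepsilon)L]$, and $N$ is an independent Poisson variable.

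*Anti-concentration.* We use a Poisson form of the antichain argument of Erdős (1945). First,
$$G\le e^{-\varepsilon L}+\mathbb P_{\hat s}[0\le T\le\varepsilon L].$$
Given $T'$, the last event requires $U$ to lie in $I\equiv[\bar U+T'-\varepsilon L,\ \bar U+T']$. Every step is longer than $I$, so the events $\{U_k\in I\}$ are disjoint.

If $|T'|\le\sqrt\varepsilon L$, then (16) shows that $U_k\in I$ is possible only for $k\ge k_\varepsilon-o(1)$, where
$$k_\varepsilon\equiv\frac{\ell^2-2\varepsilon^2/g^2}{(1+\varepsilon)^2}-2\sqrt\varepsilon>0.$$
For $k\ge1$, whatever the mean of $N$, we have $\mathbb P[N=k]\le e^{-k}k^k/k!\le(2\pi k)^{-1/2}$. Hence
$$\mathbb P[U_N\in I]=\sum_k\mathbb P[N=k]\,\mathbb P[U_k\in I]\le(2\pi k_\varepsilon)^{-1/2}+o(1).$$
We conclude that $g\le2\varepsilon/g^2+(2\pi k_\varepsilon)^{-1/2}$. Letting $\varepsilon\to0$ gives $\ell g\le(2\pi)^{-1/2}$. ∎

### C.3 The lower bounds

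**Padding.** Consider a model and an attainable value $w$ with $\hat s\in(0,\infty)$. Define
$$Q\equiv\frac{\mathbb P[S=w]}{\phi(r)/\lambda}=\sqrt{2\pi}\,\lambda\,\mathbb P_{\hat s}[S=w].$$
Append $j$ coordinates with a common weight $H$ and propensities whose product is $\nu$. The value $w+jH$ then has probability at least $\nu\,\mathbb P[S=w]$.

As $H\to\infty$, the new cumulant generating function minus $sjH$ converges to $K(s)+\log\nu$. The convergence holds with two derivatives, locally uniformly in $s>0$. Thus $\hat s$ and $\lambda$ converge to their original values, while $\phi(r)/\lambda$ is multiplied by $\nu$ in the limit.

Fix $\varepsilon\in(0,1)$ and $c>0$. Suppose that, using propensities in $[\delta,1-\delta]$, we can arrange
$$\lambda\asymp L,\qquad Q\sim cL,\qquad\nu\,\mathbb P[S=w]\sim(1-\varepsilon)c\,\alpha L.\tag{17}$$
For sufficiently large $H=H(\alpha)$, the padded outcome has $\phi(r)/\lambda\sim(1-\varepsilon)\alpha$. Hence $r^2\sim2\log(1/\alpha)$, and (6) holds. By (11) and (13), the outcome is rejected. Therefore
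$$\liminf\frac{A^+(\alpha,\delta)}{\alpha L}\ge(1-\varepsilon)c.$$

**Constants $c$ approaching 1.** Fix an integer $k\ge2$. Let $\mu$ be the power of $1/2$ with $\delta\le\mu<2\delta$, and put
$$n_0\equiv\Big\lfloor\frac{\log(1/\alpha)}{4\log(1/\mu)}\Big\rfloor\to\infty.$$
For $n\in[n_0,2n_0]$, take $S\sim\mathrm{Bin}(n,\mu)$ and $w=n-k$. Uniformly over these $n$,
$$\hat s=\log\frac{(n-k)(1-\mu)}{k\mu}\sim L,\qquad\lambda\sim\sqrt k\,L,\qquad\mathbb P_{\hat s}[S=w]\to\frac{e^{-k}k^k}{k!}.$$
So $Q\sim c_kL$, where $c_k=\sqrt{2\pi k}\,e^{-k}k^k/k!$ tends to 1 as $k\to\infty$.

It remains to match the level. Let $P_n\equiv\mathbb P[S=w]$. Then
$$P_n\ge\mu^n\ge\sqrt\alpha,\qquad\frac{P_{n+1}}{P_n}=\mu\,\frac{n+1}{n+1-k}.$$
Because $\log_2\mu$ is an integer, $\log_2P_n$ advances modulo one in positive steps of size $O(1/n_0)$. Over $[n_0,2n_0]$, these steps total $\log_2\{\binom{2n_0}k/\binom{n_0}k\}\ge k$.

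Hence some $n$ and some integer $j$ satisfy $2^{-j}P_n\sim(1-\varepsilon)c_k\alpha L$. Since $\alpha L=o(\sqrt\alpha)$, eventually $j>0$. Padding with $j$ fair coins gives (17).

**Constants $c$ approaching $\sqrt{2\pi}\,\eta$.** Suppose $D/\log\log(1/\alpha)\to\infty$, so that $\delta\to0$ and $L\sim D$. Fix $k\ge2$, and set
$$q=v_*/(2k),\qquad s=\operatorname{logit}q-\operatorname{logit}\delta\sim L.$$
Take unit weights, $k$ propensities equal to $\delta$, and $k$ equal to $\operatorname{expit}(\operatorname{logit}(1-q)-s)$. Eventually all of these lie in $[\delta,1/2]$.

At $w=k$, the saddlepoint is $s$, and the tilted means are $q$ and $1-q$. Thus $\lambda\asymp L$ and $Q\sim c_k'L$, where $c_k'$ depends only on $k$. The Poisson limit theorem gives
$$c_k'\to\sqrt{2\pi v_*}\,J(v_*)=\sqrt{2\pi}\,\eta\quad\text{as }k\to\infty.$$

Since $\mathbb P[S=k]\ge\delta^{2k}=\alpha^{o(1)}$, the value of $\nu$ required by (17) tends to zero. Every number in $(0,1/2]$ is a product of numbers in $[1/4,1/2]$, so this $\nu$ can be realized.

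Letting $\varepsilon\to0$ and $k\to\infty$ in the two constructions completes the proof of Theorem 4. ∎

## D Proof of Theorem 3

Put $\kappa_c\equiv3\sqrt{2\pi}$. The skewness of $\mathrm{Ber}(\delta)$ is
$$\kappa(\delta)\equiv\frac{1-2\delta}{\sqrt{\delta(1-\delta)}}.$$
It decreases in $\delta$ and equals $\kappa_c$ at $\delta_c$.

For a sum with skewness $\kappa_0$, Taylor expansion at zero gives the familiar limit
$$p_{\rm LR}\to\frac12-\frac{\kappa_0}{6\sqrt{2\pi}}\qquad\text{as }\hat s\downarrow0.\tag{18}$$
For a fixed number of Bernoulli summands, this convergence is locally uniform in nonzero weight vectors.

### D.1 Positivity of the Lugannani–Rice formula

**Lemma 4.** *Let $0\le\kappa\le\kappa_c$, and suppose $K'''\le\kappa(K'')^{3/2}$ on $[0,\hat s]$. Then*
$$p_{\rm LR}\ge\frac{(\kappa_c-\kappa)\,\phi(r)}{6(1+\kappa_cr/12)^3}.$$

By (18), no larger constant than $\kappa_c$ can guarantee nonnegativity.

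*Proof.* By continuity of the bound, we may assume $\kappa>0$.

We first bound $\lambda$ in terms of $r$. The calculation parallels the standard one for self-concordant functions (Nesterov and Nemirovskii, 1994). Regard $r$ and $\lambda$ as functions of the saddlepoint $s$. Then
$$rr'=\frac{\lambda^2}s,\qquad\lambda'\le\frac\lambda s\Big(1+\frac{\kappa\lambda}2\Big).$$
With $x=\kappa r/2$ and $y=\kappa\lambda/2$, these give $\{y-\log(1+y)\}'\le xx'$. Thus $y-\log(1+y)\le x^2/2$.

The function $Y(x)=x(1+x/6)^2$ satisfies
$$Y\,\frac{dY}{dx}=x(1+x/6)^3(1+x/2)\ge x(1+Y),$$
by comparison of coefficients. Therefore $Y-\log(1+Y)\ge x^2/2$, and so $y\le Y(x)$. That is,
$$\lambda\le r(1+\kappa r/12)^2.\tag{19}$$

Next, $m(r)$ is the Laplace transform of the density $g_1(t)=te^{-t^2/2}$, whose mean is $\kappa_c/6$. Let $g_2$ be the gamma density with shape 2 and scale $\kappa_c/12$, which has the same mean.

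The function $\log(g_1/g_2)$ is strictly concave, and it is negative near 0 and near $\infty$. Hence $\{g_1>g_2\}$ is an interval $(t_1,t_2)$ with $0<t_1<t_2<\infty$. Let $l$ be the affine function that agrees with $e^{-rt}$ at $t_1$ and $t_2$. By convexity, $(e^{-rt}-l(t))(g_1(t)-g_2(t))\le0$ for all $t>0$. Integrating gives
$$m(r)\le(1+\kappa_cr/12)^{-2}.\tag{20}$$

Substituting (19) and (20) into (11), we find
$$p_{\rm LR}\ge\frac{\phi(r)}r\big\{(1+\kappa r/12)^{-2}-(1+\kappa_cr/12)^{-2}\big\}.$$
The mean value theorem finishes the proof. ∎

### D.2 Proof of part (a)

As in Appendix C, assume $a_i>0$. For $s\ge0$, every tilted propensity is at least $\delta$. If $\sigma_i^2$ is the tilted variance of $W_i$, then
$$K'''(s)\le\kappa(\delta)\sum_i\sigma_i^3\le\kappa(\delta)K''(s)^{3/2}.$$
Since $\kappa(\delta)<\kappa_c$, Lemma 4 bounds $p_{\rm LR}$ below by a positive constant whenever (6) fails. This constant depends only on $\delta$. Hence $A(\alpha,\delta)=A^+(\alpha,\delta)$ for all small $\alpha$, and Theorem 4(b) applies. ∎

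### D.3 Proof of part (b)

**Positivity of the infimum.** Let $\delta<\delta_c$. Consider the Lugannani–Rice value of a single $\mathrm{Ber}(\mu)$ variable at saddlepoint $b$. By (18), we can fix a small $b>0$ for which this value is negative at $\mu=\delta$ and positive at $\mu=1/2$.

Give this variable weight $b$, and add $N$ fair coins of weight $c$. Consider the outcome in which the first variable is 0 and all the coins are 1. For $\mu\in[\delta,1/2]$, its probability is at least $2^{-N-1}$. Its saddlepoint equals 1 exactly when
$$Nc\operatorname{expit}(-c)=b\operatorname{expit}(\operatorname{logit}\mu+b).$$
The left side increases on $[0,1]$. For large $N$, there is therefore a solution $c=O(1/N)$ that is continuous in $\mu$.

The coins contribute $O(Nc^2)=O(1/N)$ to both $r^2$ and $\lambda^2$. So for some fixed $N$, the value $p_{\rm LR}$ at this outcome is continuous in $\mu$, negative at $\delta$ and positive at $1/2$. For every $\alpha>0$, some $\mu$ thus gives $0<p_{\rm LR}\le\alpha$. It follows that $A(\alpha,\delta)\ge2^{-N-1}$ for all $\alpha$.

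**The limit as $\delta\to0$.** Fix $\varepsilon\in(0,1/2)$. Take $X_1\sim\mathrm{Ber}(\mu)$ with $\mu\le\varepsilon$, and $X_2\sim\mathrm{Ber}(1-\varepsilon)$. Give them weights $b$ and $c$. The outcome $(0,1)$ has probability at least $(1-\varepsilon)^2$. Its saddlepoint equals 1 exactly when
$$c\operatorname{expit}(\operatorname{logit}\varepsilon-c)=b\operatorname{expit}(\operatorname{logit}\mu+b).$$
For small $b$, this has a solution $c\in(0,1)$ that is continuous in $\mu$, with $c/b\to\mu/\varepsilon$ as $b\to0$.

As $b\to0$, the value $p_{\rm LR}$ tends to the limit (18), where $\kappa_0$ is the skewness of $X_1+(\mu/\varepsilon)X_2$. This skewness vanishes at $\mu=\varepsilon$ and tends to infinity as $\mu\to0$.

We can therefore fix $\mu_0>0$, and then $b>0$, so that $p_{\rm LR}$ is negative at $\mu_0$ and positive at $\varepsilon$. By the intermediate value theorem, $A(\alpha,\delta)\ge(1-\varepsilon)^2$ for every $\alpha>0$ and every $\delta\le\mu_0$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎
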